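# Online Black-Box Optimization with Near-Tight Local Regret under Sub-Gaussian Feedback: Dimension Six Is Critical for Flat Windows of Moderate Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Online black-box prompt tuning is evaluated by a local regret that averages the gradients at the last $w$ iterates. Fang et al. (2026) state a bound of order $T^{3/4}$ for $w=\sqrt T$ and bounded temporal variability, but give no lower bound. We determine how far this guarantee can be improved when function values carry fresh, zero-mean, sub-Gaussian noise. Fix $d\ge2$ and consider bounded smooth losses on $\mathbb R^d$, chosen in advance, with variability at most $V\in[1,T]$. For a flat window of length $w\le(T/V)^{2/3}$, the minimax regret is

$$T^{2/3}V^{1/3}\,w^{-\frac12-\frac1{\min\{d,6\}}}$$

up to logarithmic factors. Thus the benefit of the window deteriorates with the dimension until $d=6$, and no further. For exponential weights, with the total weight in place of $w$, the lower bound still holds, and it is matched when $d\le6$. For a flat window with $w=\sqrt T$, $V=1$ and $d\ge6$, the optimal order is $T^{1/3}$.

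## 1 Introduction

Generative models are often accessible only through their outputs, and these outputs are random. Tuning a soft prompt on a data stream is therefore an online non-convex problem with noisy function values. Fang et al. (2026) proposed the AOZPT method for this problem. They measure it by the dynamic local regret of Aydore et al. (2019), in which each past gradient is evaluated at the point played in its own round.

Their Theorem 4.9 treats bounded noise, and their Appendix A.3 gives the same bound for sub-Gaussian noise. In the limit of flat weights that they recommend, they summarize the bound as $O(T/\sqrt w)$. The window is thus the source of their sublinear rate, which raises the question of how much a window can deliver.

A lower bound faces two difficulties. First, gradients from different rounds can cancel, so it is not enough to make each gradient large. Second, the learner controls the geometry of the window. It can concentrate its points and learn the loss near them, scatter them so that errors average out, or arrange them as a quadrature rule. One distribution of losses must defeat all these strategies and their adaptive combinations.

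Our contributions are listed below. They concern bounded smooth losses on $\mathbb R^d$ chosen in advance, fixed $d\ge2$, $1\le V\le T$, and $w\le(T/V)^{2/3}$. Write $W$ for the total weight of the window and $\kappa=\frac12+\frac1{\min\{d,6\}}$.

- We construct a multiscale distribution of losses on which every randomized learner with Gaussian feedback has regret $\tilde\Omega(T^{2/3}V^{1/3}W^{-\kappa})$.
- For $d\le6$, we match this bound up to logarithms, for all exponential weights, using a randomized quadrature rule around a moving center.
- For $d\ge6$, we match it up to logarithms for flat weights, using two-point gradient descent with recycled random offsets.

## 2 Related Works

### 2.1 Online Nonconvex Learning

Hazan et al. (2017) introduced a local regret that evaluates all losses in the window at the current point, and established the order $T/w^2$. Aydore et al. (2019) moved each gradient to its own iterate and stated an $O(T/W)$ bound with stochastic gradients. Guan et al. (2023; 2024) studied limited oracles for window-smoothed and unsmoothed losses, with lower bounds for gradient feedback. Roy et al. (2019) and Robert & Bianchin (2026) gave zeroth-order upper bounds for instantaneous gradient norms. Gradient equilibrium (Angelopoulos et al., 2025; Romano et al., 2026) averages observed gradients along the whole trajectory. We know of no earlier determination of the optimal window dependence of dynamic local regret under stochastically noisy values.

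### 2.2 Nonstationary Estimation and Randomized Quadrature

Besbes et al. (2015) obtained the rate $T^{2/3}V^{1/3}$ for strongly convex losses with noisy values. We use their idea of redrawing a hard instance in epochs, and our contribution is the factor $W^{-\kappa}$. Randomly signed bumps are standard in lower bounds (Assouad, 1983).

Bakhvalov (1959) found the error $m^{-1/2-1/d}$ for randomized integration of Lipschitz functions. Lemma 4.8 adapts the variance analysis of scrambled sequences (Owen, 1997; He & Owen, 2016) to a drifting integrand. Algorithm 1 also uses adaptive restarts in the spirit of Baby & Wang (2019) and the penalty of Ekeland (1974). The descent argument for Algorithm 2 follows Ghadimi & Lan (2013).

## 3 Method

### 3.1 Online Black-Box Optimization

Losses $f^1,\dots,f^T:\mathbb R^d\to\mathbb R$ are fixed in advance. In round $t$, a possibly randomized learner plays $z^t\in\mathbb R^d$. It then makes up to two queries, and a query at $q\in\mathbb R^d$ returns $f^t(q)+\delta$, where $\delta$ is noise.

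The window has length $w$, decay $\alpha\in(0,1]$ and total weight $W=\sum_{i=0}^{w-1}\alpha^i$. It is *flat* if $\alpha=1$. The learner knows all parameters. Throughout,

$$T\ge8,\qquad 1\le V\le T,\qquad h=(V/T)^{1/3},\qquad n=h^{-2},\qquad w\le n.\tag{1}$$

Informally, $n$ queries estimate a value to accuracy $h$, and the loss drifts by $h$ in $n$ rounds.

### 3.2 Multiscale Hard Losses

We give the construction for $d\le6$. Let $B$ be the $d$-fold tensor product of the quadratic cardinal B-spline supported on $[0,3]$. It is nonnegative, has a Lipschitz gradient, and satisfies

$$\sum_{k\in\mathbb Z^d}B(x-k)=1,\qquad B(x/2)=2^d\sum_{\nu\in\{0,1,2,3\}^d}\gamma_\nu B(x-\nu),\tag{2}$$

where the weights $\gamma_\nu=8^{-d}\prod_i\binom3{\nu_i}$ sum to one. Define $\psi_i(x)=\int_0^1B(x-ue_i)\,du$. This bump takes values in $[0,1]$, vanishes outside $(0,4)^d$, and obeys

$$\partial_i\psi_i(x)=B(x)-B(x-e_i).\tag{3}$$

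**Scales.** Let $J$ be the least integer with $2^{Jd}\ge4\cdot3^d\lceil W\rceil$. Set

$$r_j^2=4^jhW^{1/2-1/d},\qquad m_j=\big\lfloor4\cdot3^d\lceil W\rceil2^{-jd}\big\rfloor.$$

Note that $m_j\ge1$ for $j<J$.

**Layers.** A layer is specified by a scale $0\le j<J$, an integer level $l\ge0$ with $8^l\le m_j$, a direction $i\le d$, and a residue $\varrho\in(\mathbb Z/4\mathbb Z)^d$. Let $N=O(J^2)$ be the number of layers. For a small constant $c_0$, the layer's function is

$$A_{j,l}\sum_{k\equiv\varrho\ (\mathrm{mod}\ 4)}\theta_k\,\psi_i(z/r_j-k),\qquad A_{j,l}=\frac{c_0}{N}\min\{2^lh,\ r_j^2\}.\tag{4}$$

The $\theta_k$ are independent uniform signs, separate for each layer. With $n_0=2\lfloor n\rfloor$, a layer of level $l$ redraws its signs after every *epoch* of $2^ln_0$ rounds. The loss $f^t$ is the sum of all layers.

**Enhanced feedback.** A query reveals the value of every layer, each with independent Gaussian noise of variance $\sigma^2/N$. Their sum is an ordinary answer with noise variance $\sigma^2$, so this feedback can only help the learner.

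### 3.3 Matching Algorithms

**Scrambled offsets.** Let $K(x)=\prod_i(1-|x_i|)_+$. A *scramble* is a family of independent fair bits $\zeta_{\ell,r}$, indexed by $\ell\ge1$ and residues $r$ modulo $2^{\ell-1}$. If $t_1,t_2,\dots$ are the binary digits of $t$, least significant first, put

$$\omega^t_\ell=t_\ell\oplus\zeta_{\ell,\ t\bmod2^{\ell-1}}.$$

Deal these bits cyclically to the $d$ coordinates and read them as binary expansions of a point in $[0,1]^d$. Apply the quantile function of the density $(1-|x|)_+$ to each coordinate. The resulting point $\xi^t$ has density $K$.

For a time interval $I$, a subscript $I$ on $F$, $\hat F$ or $g$ denotes the average over $t\in I$. The constant $C_0$ below is sufficiently large.

> **Algorithm 1: Scrambled cloud**
>
> **Input:** $\mu^2=hW^{1/2+1/d}$, spacing $s=\mu/\lceil L\mu^2/h\rceil$, grid $\Gamma=s\mathbb Z^d\cap[-\mu,\mu]^d$, $\lambda=C_0\sqrt{\log T}$, and accuracies $\varepsilon_I=\lambda/\sqrt{|I|}$.
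>
> Start a phase with center $y=0$ and a fresh scramble. In round $t$:
>
> 1. Play $z^t=y+\mu\xi^t$.
> 2. Query a uniform $q\in y+[-2\mu,2\mu]^d$ and receive $Y$. For $x\in y+\Gamma$, set $\hat F^t(x)=4^dY\,K((q-x)/\mu)$.
> 3. Look for an interval $I$ in the current phase, ending at $t$, with $|I|\le n$ and
> $$\max_i\ \frac\mu s\,\big|\hat F_I(y+se_i)-\hat F_I(y)\big|>11\varepsilon_I.$$
> 4. If there is one, move the center to a minimizer of $\hat F_I(x)+2\varepsilon_I|x-y|/\mu$ over $x\in y+\Gamma$. Start a new phase with a fresh scramble.

**Recycled offsets.** Averaging $w$ widely separated random translates reduces the oscillation, curvature and drift of the loss by about $\sqrt w$. Reusing the same translates lets the learner optimize this average.

> **Algorithm 2: Recycled offsets**
>
> **Input:** $\mu^2=hw^{1/3}$, $\Lambda=C_0\sqrt{(\log T)/w}$, and $\eta=h^2w^{2/3}/\Lambda$.
>
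> Draw $x_1,\dots,x_w$ independently and uniformly from $[-T^{12},T^{12}]^d$. Set $y_1=0$. In block $b=1,2,\dots$:
>
> 1. For $i=1,\dots,w$ and $t=(b-1)w+i$, play $z^t=y_b+x_i$. Draw $u^t$ uniformly from the unit sphere, query $z^t\pm\mu u^t$, and receive $Y^t_\pm$.
> 2. Set $g_b=\frac dw\sum_{t\text{ in block }b}\frac{Y^t_+-Y^t_-}{2\mu}u^t$ and $y_{b+1}=y_b-\eta g_b$.

## 4 Analysis

### 4.1 Definitions

**Definition 4.1. Dynamic local regret:** With $f^t=0$ for $t\le0$,

$$\mathfrak R(T)=\sum_{t=1}^T\Big|\frac1W\sum_{i=0}^{w-1}\alpha^i\nabla f^{t-i}(z^{t-i})\Big|^2.$$

**Definition 4.2. Minimax regret:** $\mathfrak R^*$ is the infimum over learners of the supremum of $\mathbb E\,\mathfrak R(T)$ over losses and noise satisfying the assumptions below.

### 4.2 Assumptions

**Assumption 4.3. Smooth, bounded losses of limited variability:** Each $\nabla f^t$ is $L$-Lipschitz, $\|f^t\|_\infty\le H$, and $\sum_{t=2}^T\|f^t-f^{t-1}\|_\infty\le V$.

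**Assumption 4.4. Sub-Gaussian noise:** Given the learner's random seed and all earlier answers, the law of $\delta$ depends only on the round and the query point. It has mean zero and satisfies $\mathbb Ee^{u\delta}\le e^{u^2\sigma^2/2}$ for all real $u$.

Assumption 4.3 is the loss model of Fang et al. Assumption 4.4 is the memoryless case of their sub-Gaussian model. We fix $d\ge2$ and $L,H,\sigma>0$, and all constants depend only on these four quantities.

### 4.3 Lemmas

The first two lemmas give the lower bound and use the notation of Section 3.2. For a probability measure $\rho$ on $\mathbb R^d$, define

$$p_j(k)=\int B(z/r_j-k)\,d\rho(z),\qquad D_j(k,i)=p_j(k)-p_j(k+e_i).$$

**Lemma 4.5. Every window is rough at some scale:** *Suppose $\rho$ gives mass at least $1/2$ to a set of at most $\lceil W\rceil$ points. Then there are $j<J$ and $M=8^l\le m_j$ such that at least $M$ pairs $(k,i)$ satisfy $|D_j(k,i)|\ge c/(MJ^2)$.*

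Let $\mathcal G_t$ be generated by the learner's seed and the enhanced feedback through round $t$. Call a sign *exposed* if $|\mathbb E[\theta\mid\mathcal G_t]|>1/2$.

**Lemma 4.6. Few signs are exposed:** *For small enough $c_0$, every realization of the hard losses satisfies Assumption 4.3. For every learner and every $t$, the signs are independent given $\mathcal G_t$. With probability at least $1/2$, every layer has at most $8^l/(2d4^d)$ exposed signs in its current epoch, where $l$ is its level.*

The next two lemmas concern Algorithm 1. Write $F^t(y)=\int f^t(y+\mu x)K(x)\,dx$, and let $y^t$ be the center in round $t$. For an interval $I$, put $V_I=\sum_{t-1,t\in I}\|f^t-f^{t-1}\|_\infty$.

**Lemma 4.7. Tracking the center:** *With probability at least $1-1/T$, there are at most $C(T/n)\log T$ phases, and*

$$\sum_{t=1}^T|\nabla F^t(y^t)|^2\le CTh^2\mu^{-2}\log^2T.$$

**Lemma 4.8. Quadrature under drift:** *For a fixed $y$, a single scramble, and an interval $I$ of $m\le T$ rounds,*

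$$\mathbb E\Big|\sum_{t\in I}\big(\nabla f^t(y+\mu\xi^t)-\nabla F^t(y)\big)\Big|^2\le C\big(\mu^2m^{1-2/d}+mV_I\big)\log^2T.$$

The last lemma concerns Algorithm 2. Complete the final block by setting $f^t=f^T$ for $t>T$. Write $f^{b,i}=f^{(b-1)w+i}$, and let $\bar f(z)$ be the average of $f$ over the ball of radius $\mu$ about $z$. Define

$$\Phi_b(y)=\frac1w\sum_{i=1}^w\big(\bar f^{b,i}(y+x_i)-\mathbb E\bar f^{b,i}(x_i)\big),\qquad v_b=\frac1T+\max_i\|f^{b,i}-f^{b-1,i}\|_\infty.$$

**Lemma 4.9. Averaging over offsets:** *With probability at least $1-1/T$, the following hold for all $1\le b\le\lceil T/w\rceil$, $k\le w$ and $|y|\le T^8$:*

- (a) $\big\|\frac1w\sum_{i\le k}\nabla^2\bar f^{b,i}(y+x_i)\big\|_{\rm op}\le\Lambda$;
- (b) $\big|\frac1w\sum_{i\le k}\nabla(f^{b,i}-\bar f^{b,i})(y+x_i)\big|\le\Lambda\mu$;
- (c) $\big|\frac1w\sum_{i\le k}\nabla(\bar f^{b,i}-\bar f^{b-1,i})(y+x_i)\big|\le\Lambda\sqrt{v_b}$;
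- (d) $|\Phi_b(y)-\Phi_{b-1}(y)|\le\Lambda v_b$.

### 4.4 The Minimax Regret Analysis

**Theorem 4.10.** *Fix $d\ge2$ and $L,H,\sigma>0$, and let $\kappa=\frac12+\frac1{\min\{d,6\}}$. Suppose $T\ge8$, $1\le V\le T$ and $w\le(T/V)^{2/3}$. Under Assumptions 4.3 and 4.4:*

*(i) For every $\alpha\in(0,1]$, already with Gaussian noise,*

$$\mathfrak R^*\ge c\,T^{2/3}V^{1/3}W^{-\kappa}/\log^8(2W).$$

*(ii) For every $\alpha\in(0,1]$, Algorithm 1 satisfies*

$$\mathbb E\,\mathfrak R(T)\le C\,T^{2/3}V^{1/3}W^{-1/2-1/d}\log^3T.$$

*(iii) For $1-T^{-2}\le\alpha\le1$, Algorithm 2 satisfies*

$$\mathbb E\,\mathfrak R(T)\le C\,T^{2/3}V^{1/3}W^{-2/3}\log T.$$

*Hence $\mathfrak R^*=\tilde\Theta(T^{2/3}V^{1/3}W^{-\kappa})$ whenever $d\le6$ or $\alpha\ge1-T^{-2}$.*

*Remark* 4.11. Take $V=1$ with the choice $w=\lfloor\sqrt T\rfloor$, $\alpha\to1^-$ of Fang et al. Their stated order is $T^{3/4}$. Up to logarithms, the optimal orders are as follows.

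| $d$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| $\mathfrak R^*$ | $T^{1/6}$ | $T^{1/4}$ | $T^{7/24}$ | $T^{19/60}$ | $T^{1/3}$ |

Their experiments use $d=10$, which falls in the last column. Throughout the range (1), the rate $T^{2/3}V^{1/3}W^{-\kappa}$ is at most $(T/W)(V/T)^{1/9}$. It therefore also improves on $T/W$ when $V$ is polynomially smaller than $T$.

**Proof skeleton of Theorem 4.10:** Lemma 4.5 finds a scale $r$ at which the window depends appreciably on $M$ bumps. By Lemma 4.6, half of these bumps can remain unknown at height about $\min\{hM^{1/3},r^2\}$. Their contribution to the posterior variance is about

$$\min\{h^2M^{-1/3}r^{-2},\ r^2/M\}.$$

The largest possible $M$ is proportional to $r^{-d}$, so the first term scales as $r^{d/3-2}$. Its minimum passes from the coarsest scale to the finest at $d=6$. Algorithm 1 realizes the first regime, and Algorithm 2 realizes the second. Appendix A contains the full proofs.

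## 5 Discussion

### 5.1 What the Window Measures

Both algorithms gain from cancellation among gradients that need not be individually small. They show that the lower bound is tight, and we do not propose them as practical prompt tuners. Algorithm 1 searches a grid whose size is exponential in $d$, and Algorithm 2 relies on the unconstrained domain. Hallak (2026) gives a related caution: sublinear sliding-window local regret can coexist with linear dynamic regret.

### 5.2 Remaining Cases

We do not determine the rate for $d=1$, for $V<1$, or for $w>(T/V)^{2/3}$. For $d>6$ and $\alpha<1-T^{-2}$, our bounds only place the exponent of $1/W$ between $1/2+1/d$ and $2/3$.

## 6 Conclusion

For flat windows of length at most $(T/V)^{2/3}$ in fixed dimension $d\ge2$, we determined the minimax dynamic local regret under sub-Gaussian feedback up to logarithms. Below dimension six, randomized quadrature gives the best possible gain from the window. From dimension six onward, the best gain is $w^{2/3}$, and recycled random offsets attain it.

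## A Regret Analysis

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Constants $c,C>0$ may change between lines. By (1),

$$Th=T^{2/3}V^{1/3},\qquad V/h=T/n=Th^2,\qquad 1\le V\le Th/w.\tag{5}$$

If $\varphi$ has an $L'$-Lipschitz gradient, a gradient step of size $1/L'$ decreases it by at least $|\nabla\varphi|^2/(2L')$. Thus $|\nabla\varphi|^2\le4L'\|\varphi\|_\infty$, and

$$|\nabla f^t|^2\le4LH,\qquad|\nabla(f^t-f^{t'})|^2\le8L\|f^t-f^{t'}\|_\infty.\tag{6}$$

In particular, $\mathfrak R(T)\le CT$. An event of probability $O(1/T)$ therefore adds only $O(1)$ to the expected regret.

### A.2 Proofs of the Lower Bound

**Proof of Lemma 4.5.** Let $\chi_0$ be the indicator of those $k\in\mathbb Z^d$ for which $B(z/r_0-k)>0$ at one of the distinguished points $z$. There are at most $3^d\lceil W\rceil$ such $k$. The partition of unity in (2) gives $\langle\chi_0,p_0\rangle\ge1/2$. Define

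$$\chi_{j+1}(k')=2^{-d}\sum_{k:\lfloor k/2\rfloor=k'}\chi_j(k).$$

Then $0\le\chi_j\le1$ and $\sum_k\chi_j(k)\le3^d\lceil W\rceil2^{-jd}$. Hence $\langle\chi_J,p_J\rangle\le1/4$. For some $j<J$, the refinement identity in (2) now gives

$$\frac1{4J}\le\langle\chi_j,p_j\rangle-\langle\chi_{j+1},p_{j+1}\rangle=\sum_k\chi_j(k)\sum_\nu\gamma_\nu\big[p_j(k)-p_j(2\lfloor k/2\rfloor+\nu)\big].$$

Each bracket is a signed sum of values of $D_j$ along a lattice path that starts at $k$ and has length at most $3d$. The right side is therefore at most a weighted sum of the $|D_j(k,i)|$, with weights in $[0,C]$ and total weight at most $Cm_j$.

Let $D^{(1)}\ge D^{(2)}\ge\cdots$ be the decreasing rearrangement of the $|D_j(k,i)|$. It follows that

$$\frac cJ\le\sum_{a=1}^{m_j}D^{(a)}\le8\sum_{l:\,8^l\le m_j}8^lD^{(8^l)}.$$

The last sum has at most $CJ$ terms, so one of them is at least $c/J^2$. ∎

**Proof of Lemma 4.6.** *Admissibility.* The bumps in one layer have supports with disjoint interiors. The layer's gradient therefore has Lipschitz constant at most $CA_{j,l}/r_j^2\le Cc_0/N$.

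Since $8^l\le CW\le Ch^{-2}$, we have $2^lh\le C$. Thus the layer is bounded by $A_{j,l}\le Cc_0/N$.

The layer changes at most $T/(2^ln)$ times, each time by at most $2A_{j,l}$. Its variability is at most $2c_0Th/(nN)=2c_0V/N$. Summing over layers proves Assumption 4.3 for small $c_0$.

*Posterior.* Put $\tau^2=\sigma^2/N$. For small $c_0$, every $A_{j,l}\le\tau$. Each answer from a layer has the form $Y=a\theta+\mathcal N(0,\tau^2)$, where $0\le a\le A_{j,l}$ and at most one sign is involved. The coefficient and the identity of that sign are determined by the seed and earlier answers. The likelihood therefore factorizes over signs, which proves conditional independence.

The posterior mean of a sign is $\bar\theta=\tanh(\tau^{-2}\sum aY)$, summed over the answers involving it. This is a martingale starting at zero. Since $\tanh$ is 1-Lipschitz, the increment caused by one answer has conditional variance at most

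$$\frac{a^2}{\tau^4}\operatorname{Var}(Y\mid\text{past})\le\frac{a^2(\tau^2+a^2)}{\tau^4}\le\frac{2A_{j,l}^2}{\tau^2}.$$

An epoch contains at most $4\cdot2^ln$ queries. Using $nh^2=1$, the current signs of the layer satisfy

$$\mathbb E\sum_k\bar\theta_k^2\le\frac{8\cdot2^lnA_{j,l}^2}{\tau^2}\le\frac{8c_0^2\,8^l}{N\sigma^2}.$$

Each exposed sign contributes more than $1/4$ to this sum. By Markov's inequality, the layer has more than $8^l/(2d4^d)$ exposed signs with probability at most $64d4^dc_0^2/(N\sigma^2)$. For small $c_0$ this is at most $1/(2N)$. A union bound over layers finishes the proof. ∎

**Proof of Theorem 4.10(i).** For $d>6$, use losses that depend only on the first six coordinates. We may thus assume $d\le6$.

Call $t$ *good* if all $w$ rounds of its window lie in one of the consecutive blocks of $n_0$ rounds. Since $2w\le n_0\le T$, at least $T/4$ rounds are good. The loss is constant during the window of a good round $t$, so the averaged gradient is

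$$S_t=\int\nabla f^t\,d\rho,\qquad\text{where }\rho\text{ puts mass }\alpha^i/W\text{ at }z^{t-i}\text{ for }0\le i<w.$$

The measure $\rho$ is $\mathcal G_t$-measurable. Also $(1-\alpha)W\le1$, so $\alpha\ge1-1/W$. The latest $\lceil W\rceil$ points therefore carry mass at least $1-(1-1/W)^{\lceil W\rceil}\ge1/2$.

Take $j$ and $M=8^l$ from Lemma 4.5. Each of its $M$ pairs $(k,i)$ identifies a different sign in the $d4^d$ layers of scale $j$ and level $l$. On the event of Lemma 4.6, at least $M/2$ of these signs are unexposed, and each has conditional variance at least $3/4$. That event covers all layers, so $j$ and $l$ may depend on the feedback.

The vector $S_t$ is a finite linear combination of conditionally independent signs. By (3), the coefficient of the sign identified by $(k,i)$ has $i$-th coordinate $A_{j,l}D_j(k,i)/r_j$. On the same event,

$$\mathbb E\big[|S_t|^2\mid\mathcal G_t\big]\ge\frac34\cdot\frac M2\cdot\frac{A_{j,l}^2}{r_j^2}\cdot\frac{c}{M^2J^4}\ge\frac c{J^8}\min\Big\{\frac{h^2}{M^{1/3}r_j^2},\ \frac{r_j^2}M\Big\}.$$

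We have $M\le CW2^{-jd}$ and $2^j\le CW^{1/d}$. Since $d\le6$,

$$M^{1/3}r_j^2\le Cr_0^2W^{1/3}2^{j(2-d/3)}\le Cr_0^2W^{2/d}=ChW^{\kappa}.$$

Moreover, $r_j^2/M\ge cr_0^2/W=chW^{-\kappa}$. Thus $\mathbb E|S_t|^2\ge chW^{-\kappa}/J^8$ for every good round.

Sum over good rounds and use $J\le C\log(2W)$. This bounds the regret averaged over the random losses, and hence the worst-case expected regret. ∎

### A.3 Proofs for Algorithm 1

**Proof of Lemma 4.7.** The function $F^t$ is bounded by $H$ and has an $L$-Lipschitz gradient. Since $\int|\partial_iK|=2$,

$$|F^t-F^{t'}|\le\|f^t-f^{t'}\|_\infty,\qquad\mu|\nabla F^t-\nabla F^{t'}|_\infty\le2\|f^t-f^{t'}\|_\infty.\tag{7}$$

*Concentration.* Given the past, $\hat F^t(x)$ is unbiased for $F^t(x)$ at each $x\in y^t+\Gamma$. As $K$ is Lipschitz, for distinct $a,a'\in\Gamma$ the variables

$$\frac\mu{|a-a'|}\Big[(\hat F^t-F^t)(y^t+a)-(\hat F^t-F^t)(y^t+a')\Big]$$

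are $C$-sub-Gaussian martingale differences. Apply Azuma's inequality and a union bound over all time intervals and all pairs in $\Gamma$, noting that $|\Gamma|\le(CT)^d$. With probability at least $1-1/T$, every interval $I$ inside a phase with center $y$ satisfies

$$\big|(\hat F_I-F_I)(x)-(\hat F_I-F_I)(x')\big|\le\varepsilon_I|x-x'|/\mu\qquad(x,x'\in y+\Gamma).\tag{8}$$

Work on this event and write $g^t=\mu\nabla F^t(y^t)$. If $|I|\le n$, then $\varepsilon_I\ge h\ge L\mu s$. The statistic in step 3 is therefore within $2\varepsilon_I$ of $|g_I|_\infty$. Consequently,

$$|g_I|_\infty\ge9\varepsilon_I\ \text{ if }I\text{ exceeds the threshold},\qquad|g_I|_\infty\le13\varepsilon_I\ \text{ otherwise}.\tag{9}$$

*Boundary moves.* Suppose $I$ triggers a move from $y$ to $y'$ in round $t$. Minimality and (8) give

$$F_I(y')-F_I(y)\le-\varepsilon_I|y'-y|/\mu.$$

Hence $F^t(y')-F^t(y)\le2V_I$ for every move. If $y'$ lies on the boundary of $y+[-\mu,\mu]^d$, the bound improves to $2V_I-h$. On the other hand, telescoping gives

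$$\sum_t\big[F^t(y^{t+1})-F^t(y^t)\big]\ge-2H-V.$$

The triggering intervals are disjoint, so there are at most $(2H+3V)/h$ boundary moves.

*Interior moves.* If $y'$ is interior, compare it with $y'\pm se_i$. Minimality and (8) give $F_I(y'\pm se_i)-F_I(y')\ge-3\varepsilon_Is/\mu$. By smoothness,

$$\mu|\nabla F_I(y')|_\infty\le3\varepsilon_I+L\mu s/2\le4\varepsilon_I.$$

Let $I'$ trigger the next move, and suppose $\varepsilon_{I'}>\varepsilon_I/2$. By (9),

$$\mu|\nabla F_{I'}(y')-\nabla F_I(y')|_\infty\ge9\varepsilon_{I'}-8\varepsilon_{I'}\ge h.$$

By (7), the variability over the union of these two phases is at least $h/2$. Each increment belongs to at most two such unions, so this case occurs at most $4V/h$ times.

Thus, with at most $CV/h$ exceptions, $\varepsilon_I$ shrinks by a factor of at least two from one move to the next. Since $h\le\varepsilon_I\le\lambda$, it can do so at most $C\log T$ times in a row. The number of phases is therefore at most $C(V/h)\log T=C(T/n)\log T$.

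*Gradients.* Make the last round of each phase a separate piece, on which $|g^t|_\infty\le2H$. Cut the rest of each phase greedily into intervals $I$ with $|I|\le n$ and $V_I\le h$. There are at most $C(V/h)\log T$ pieces in total.

None of these intervals exceeds the threshold, since no move occurs at its end. By (7) and (9), $|g^t|_\infty\le13\varepsilon_I+2h\le15\varepsilon_I$ throughout $I$. Each piece therefore contributes at most $C\lambda^2$ to $\sum_t|g^t|^2$. The claim follows from (5). ∎

**Proof of Lemma 4.8.** Regard $\nabla f^t(y+\mu\xi)$ as a function of the uniform bit string $\omega$ that generates $\xi$. Its mean is $\nabla F^t(y)$. Its martingale expansion, convergent in $L^2$, is

$$\nabla f^t(y+\mu\xi)-\nabla F^t(y)=\sum_{\ell\ge1}(-1)^{\omega_\ell}a_{t,\ell}(\omega_1,\dots,\omega_{\ell-1}).$$

We first bound the coefficients. Split the density $(1-|x|)_+$ into $Q$ intervals of equal mass, where $Q\ge2$ is a power of two. For $i\le Q/2$, the $i$-th interval from either end has length at most $\sqrt{2/(iQ)}$. The mean squared length is thus at most $4(1+\log Q)/Q^2$, and this also holds for $Q=1$.

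The first $\ell-1$ bits give every coordinate at least $\ell/d-1$ digits. The squared norm of $a_{t,\ell}$ is at most the expected conditional variance given these bits. Smoothness and (6), respectively, now yield

$$\|a_{t,\ell}\|_{L^2}^2\le C\mu^2\ell\,4^{-\ell/d},\qquad\|a_{t,\ell}-a_{t',\ell}\|_{L^2}^2\le8L\|f^t-f^{t'}\|_\infty.\tag{10}$$

Rounds with the same residue $r$ modulo $2^{\ell-1}$ share their first $\ell-1$ scrambled bits. Their level-$\ell$ terms also share the fresh sign $(-1)^{\zeta_{\ell,r}}$. Different groups $(\ell,r)$ are therefore orthogonal, and the expectation in the lemma equals

$$\sum_{\ell,r}\Big\|\sum_{t\in I,\ t\equiv r\ (\mathrm{mod}\ 2^{\ell-1})}(-1)^{t_\ell}a_{t,\ell}\Big\|_{L^2}^2.$$

Within a group, the signs $(-1)^{t_\ell}$ alternate. Pair consecutive terms, leaving at most one unpaired. At the cost of a factor of two, we bound the paired and unpaired parts separately.

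The pairs in a group span disjoint time intervals. By Cauchy–Schwarz and (10), a group with $p$ pairs contributes at most $CpV_I$ through them. Each level has at most $m/2$ pairs, and only levels with $2^{\ell-1}<m$ have any. The paired parts total at most $CmV_I\log T$.

Level $\ell$ has at most $\min\{m,2^\ell\}$ nonempty groups. Since $d\ge2$, the unpaired parts total at most

$$C\mu^2\sum_{\ell\ge1}\min\{m,2^\ell\}\,\ell\,4^{-\ell/d}\le C\mu^2m^{1-2/d}\log^2T.\qquad∎$$

**Proof of Theorem 4.10(ii).** The queries and answers determine the centers and phases. By Assumption 4.4, they are independent of the scrambles. Condition on them, within the event of Lemma 4.7.

Put $E^t=\nabla f^t(z^t)-\nabla F^t(y^t)$, with $E^t=0$ for $t\le0$. These errors have mean zero and are independent between phases. Fix $m\le w$, and apply Lemma 4.8 to each intersection of a phase with a window of length $m$.

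Summed over all $T$ windows, the number of intersections is at most $T+Cm(T/n)\log T\le CT\log T$. Their variabilities sum to at most $mV$. Hence

$$\Big(\sum_t\mathbb E\Big|\sum_{i<m}E^{t-i}\Big|^2\Big)^{1/2}\le C\big(\sqrt T\,\mu\,m^{1/2-1/d}+m\sqrt V\big)\log^{3/2}T.\tag{11}$$

Exponential weights are a mixture of flat windows. Let $\pi_m=\alpha^{m-1}-\alpha^m$ for $1\le m<w$, and $\pi_w=\alpha^{w-1}$. Then $\alpha^i=\sum_{m>i}\pi_m$ for $0\le i<w$, while $\sum_m\pi_m=1$ and $\sum_mm\pi_m=W$.

Apply Minkowski's inequality to this mixture, followed by Jensen's inequality for the concave function $m^{1/2-1/d}$. This gives (11) for $\sum_{i<w}\alpha^iE^{t-i}$, with $W$ in place of $m$ on the right.

By convexity, the squared window averages of $\nabla F^t(y^t)$ sum to at most $\sum_t|\nabla F^t(y^t)|^2$. Combining the two parts gives

$$\mathbb E\,\mathfrak R(T)\le C\big(Th^2\mu^{-2}+T\mu^2W^{-1-2/d}+V\big)\log^3T.$$

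The first two terms equal $ThW^{-1/2-1/d}$. The third is no larger, by (5). ∎

### A.4 Proofs for Algorithm 2

We use the identity $\nabla\bar f(z)=\frac d\mu\mathbb E[f(z+\mu u)u]$, where $u$ is uniform on the unit sphere (Flaxman et al., 2005). Differentiating it shows that $\nabla^2\bar f$ is $(dL/\mu)$-Lipschitz. Also $\|\nabla^2\bar f\|_{\rm op}\le L$ and $|\nabla f-\nabla\bar f|\le L\mu$. The parameters satisfy $T^{-1/6}\le\mu\le1$ and $\eta\Lambda\le1$.

**Proof of Lemma 4.9.** Let $\varphi_1,\dots,\varphi_k$ be fixed real functions that are $CT$-Lipschitz and bounded by $Ca$, where $a\ge1/T$. Apply Hoeffding's inequality on a $T^{-3}$-net of the ball $|y|\le T^8$. The net can be chosen with at most $(CT^{11})^d$ points.

Passing from the net to the ball changes an average by at most $CT^{-2}$. Shifting the sampling cube by $y$ changes each expectation by at most $CaT^{-4}$. Thus, except with probability $1/(8d^2T^2)$,

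$$\sup_{|y|\le T^8}\Big|\frac1w\sum_{i\le k}\big(\varphi_i(y+x_i)-\mathbb E\varphi_i(x_i)\big)\Big|\le Ca\sqrt{\frac{\log T}w}.$$

Apply this to each scalar entry in (a)–(d), taking $a=1,\ \mu,\ \sqrt{v_b},\ v_b$, respectively. The bound needed for (c) follows from (6).

In (a)–(c), each $\varphi_i$ is a partial derivative of a function bounded by $C$. Integrating over the cube gives $|\mathbb E\varphi_i(x_i)|\le CT^{-12}$, so the centering can be dropped. There are at most $2T$ pairs $(b,k)$ and $4d^2$ entries per pair. A union bound proves the lemma for large $C_0$. ∎

**Proof of Theorem 4.10(iii).** First let $\alpha=1$, and fix offsets satisfying Lemma 4.9. We have $\Phi_0=0$ and $\sum_bv_b\le1+H+2V\le CV$.

Given the past, the summands of $g_b$ are independent and have second moments at most $C/\mu^2$. Therefore

$$\mathbb E[g_b\mid\text{past}]=\nabla\Phi_b(y_b),\qquad\mathbb E|g_b|^2\le\mathbb E|\nabla\Phi_b(y_b)|^2+\frac C{w\mu^2}.\tag{12}$$

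Since $|\nabla\Phi_b|\le C$ and $\eta\le\sqrt w$, it follows that $\mathbb E\max_b|y_b|\le CT^2$. Let $\mathcal A$ be the event that all centers, including the one after the final update, lie in the ball of radius $T^8$. Markov's inequality gives $\mathbb P(\mathcal A^c)\le CT^{-6}$.

*Descent.* On $\mathcal A$, part (a) with $k=w$ gives

$$\eta\langle\nabla\Phi_b(y_b),g_b\rangle\le\Phi_b(y_b)-\Phi_b(y_{b+1})+\tfrac12\Lambda\eta^2|g_b|^2.$$

By (d) and $\Phi_0=0$, the differences $\Phi_b(y_b)-\Phi_b(y_{b+1})$ sum to at most $2\Lambda\sum_bv_b\le C\Lambda V$.

The variable $\sum_b\langle\nabla\Phi_b(y_b),g_b\rangle$ has $L^2$ norm at most $CT^2$. By Cauchy–Schwarz, its expectation on $\mathcal A^c$ is at most $C/T$. Take expectations and use (12), absorbing the gradient term by $\eta\Lambda\le1$. This gives

$$w\sum_b\mathbb E|\nabla\Phi_b(y_b)|^2\le C\Big(\frac{w\Lambda V}\eta+\frac{\Lambda\eta T}{w\mu^2}+1\Big)\le CThw^{-2/3}\log T.\tag{13}$$

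*Sliding windows.* Set $y_0=y_1$ and $g_0=0$. In round $t=(b-1)w+k$, with $1\le k\le w$, the averaged gradient is

$$S_t=\frac1w\sum_{i\le k}\nabla f^{b,i}(y_b+x_i)+\frac1w\sum_{i>k}\nabla f^{b-1,i}(y_{b-1}+x_i).$$

On $\mathcal A$, we make three replacements.

1. Replace $f$ by $\bar f$ in both sums. By (b), this costs at most $3\Lambda\mu$, since the second sum is a difference of two prefixes.
2. Replace $y_b$ by $y_{b-1}$ in the first sum. By (a), this costs at most $\Lambda\eta|g_{b-1}|$.
3. Replace $\bar f^{b,i}$ by $\bar f^{b-1,i}$ in the first sum. By (c), this costs at most $\Lambda\sqrt{v_b}$.

What remains is $\nabla\Phi_{b-1}(y_{b-1})$. Summing over $t$,

$$\mathbb E\,\mathfrak R(T)\le C\Big(w\sum_b\mathbb E|\nabla\Phi_b(y_b)|^2+w\Lambda^2\eta^2\sum_b\mathbb E|g_b|^2+T\Lambda^2\mu^2+w\Lambda^2V+1\Big).$$

By (12), (13) and $\eta\Lambda\le1$, the first two terms are at most $CThw^{-2/3}\log T$. The third equals $C_0^2Thw^{-2/3}\log T$. The remaining terms obey the same bound by (5). This proves the claim for $\alpha=1$.

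For $1-T^{-2}\le\alpha<1$, the weights $\alpha^i/W$ differ from $1/w$ in $\ell_1$ by at most $2(w-W)/w\le w(1-\alpha)\le1/T$. By (6), the regret is then at most twice the flat-window regret plus a constant. Finally, $w^{-2/3}\le W^{-2/3}$. ∎
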